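\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\re}{Re}

\title{Noncollocated Steering without Adaptation:\\ When Nearly Logarithmic Time Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collocated control makes the actuated joints of an uncertain underactuated system follow a reference. The other coordinates then move in a way that depends on the unknown parameters. This work asks how long it takes to steer those coordinates too, with one joint reference for all parameters in a compact set. We treat analytic driftless systems whose noncollocated coordinates form a compact simple Lie group, with bounded joint excursions, velocities and accelerations. Under a controllability and separation condition, terminal accuracy $\eps$ is reached in time $\log(1/\eps)$ times a power of $\log\log(1/\eps)$, for any finite number of unknown parameters. If the condition fails, some target, possibly parameter dependent, needs time at least of order $\eps^{-1/2}$. For a free-floating tree of revolute joints with two nonparallel axes and zero angular momentum, the fast bound holds for every reorientation, on compact sets of inertial parameters that avoid a closed null set. It is optimal up to the $\log\log$ factor when the set has interior and the rotation is nontrivial.
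\end{abstract}

\section{Introduction}

The coordinates of an underactuated mechanical system split into the \emph{collocated} ones, which carry the motors, and the \emph{noncollocated} ones~\cite{Spong}. Romano, Pucci and Nori~\cite{RPN} extended the adaptive law of Slotine and Li~\cite{SL} to the first group. Their local result needs no acceleration measurement, and it rests on a fictitious input that acts on the unactuated rows of the model. The task of a space robot or of an airborne humanoid, however, is often to orient its base, which belongs to the second group.

The response of the base to the joints involves the inverse of a block of the inertia matrix, so it depends nonlinearly on many unknown parameters. The adaptive answer is to measure the noncollocated motion and estimate the parameters~\cite{GuXu}. Another answer is to keep only the collocated controller and to look for a joint reference that has nearly the same effect for all parameter values. What is lost by doing so? A feedback loop that converges exponentially reaches accuracy $\eps$ in time of order $\log(1/\eps)$, and this is the natural benchmark.

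Steering a family of systems with one input is the subject of \emph{ensemble control}. Lie algebraic conditions for approximate controllability are given in~\cite{LK,ABS,ZL}, and a wheeled robot with one unknown scale factor is treated in~\cite{BB}. The general criteria do not provide a rate comparable to the benchmark. Logarithmic and polylogarithmic bounds are known for composite pulses and quantum signal processing~\cite{BHC,LYC,Rossi}. They concern one unknown scalar and use phase rotations that are known exactly; see~\cite{Rossi} for the difficulties with several variables. A robot has ten unknown parameters per link and no exactly known rotation of its base. Moreover, an analytic function of $p$ variables has about $\log^p(1/\eps)$ significant coefficients, which suggests a much longer maneuver.

This paper shows that the benchmark is nevertheless met up to a power of $\log\log(1/\eps)$, whatever the number of parameters. The result covers analytic driftless systems on compact simple groups, and we identify exactly the families for which it holds for all targets. The key point is a physical counterpart of the fictitious input of~\cite{RPN}. Very short joint loops act on the noncollocated coordinates as a weak input whose dependence on the parameters can be prescribed. They set the many coefficients at almost no cost in time, and only a few long motions are needed.

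Section~\ref{sec:background} fixes the model and recalls four classical facts. Section~\ref{sec:main} states the general theorem. Section~\ref{sec:robots} applies it to free-floating robots and gives a lower bound. All proofs are in the Appendix.

\section{Background}
\label{sec:background}

\subsection{Notation}

\begin{itemize}
\item $|\cdot|$ is the Euclidean or operator norm, except that $|n|=\sum_l|n_l|$ for $n\in\Z^N$. We write $u\cdot v=u^\top v$, also for complex vectors, and $\hat u v=u\times v$.
\item $G$ is a compact connected group of orthogonal matrices with simple Lie algebra $\g$, and $\Ad(h)X=hXh^{-1}$. The main example is $SO(3)$.
\item The parameter $\pi$ lies in a real analytic manifold $\M$, and $P\subset\M$ is compact. A \emph{complex neighborhood} $\U$ is a neighborhood of $P$ in a complexification of $\M$, and $|f|_\U=\sup_\U|f|$. A holomorphic function is \emph{real} if its values on $\M$ are real, or lie in $\g$.
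\item A \emph{polygon} is a piecewise linear path in $\R^m$ starting at $0$, and a \emph{loop} is a closed polygon. The polygon $\gamma$ scaled by $s$ is $s\gamma$.
\end{itemize}

\subsection{System modeling and properties}

Let $q\in\R^m$ be the collocated coordinates, measured from a chosen rest posture, and let $R\in G$ be the noncollocated ones. We consider
\begin{equation}
\label{eq:model}
\dot R=R\sum_{j=1}^m A_j(q,\pi)\,\dot q_j,\qquad R(0)=I,
\end{equation}
with analytic $A_j:\R^m\times\M\to\g$. This is the form taken by conservation of momentum when the momentum is zero~\cite{Montgomery}. When the $A_j$ do not depend on $q$, it is the driftless model of composite pulses.

Let $h_\gamma(\pi)$ be the final value of $R$ when $q$ follows the path $\gamma$. It does not depend on the timing. Concatenation of paths multiplies these values, and reversal inverts them. For a loop, $h_\gamma$ is called a \emph{holonomy}. The curvature is
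\[
F_{jl}=\partial_jA_l-\partial_lA_j+[A_j,A_l].
\]

Fix a bound $\varrho>0$, however small, on the joint excursions.

\begin{definition}
A \emph{target} is an analytic map $R_*$ from a neighborhood of $P$ to $G$ whose restriction to $P$ is homotopic to a constant. The \emph{steering time} $T(\eps)\in[0,\infty]$ is the infimum of those $T$ for which a smooth reference $r:[0,T]\to\R^m$, vanishing near both ends, satisfies
\[
|r|\le\varrho,\quad|\dot r|\le1,\quad|\ddot r|\le1,\quad
\max_{P}|h_r-R_*|\le\eps .
\]
\end{definition}

Constant targets are the case of main interest. The homotopy condition is necessary, since $h_{sr}$ deforms $h_r$ to $I$.

\begin{assumption}
\label{hp}
As $h$ ranges over the holonomies:
\begin{itemize}
\item[i)] the matrices $\Ad h(\pi)$ span $\End(\g)$ for each $\pi\in\M$;
\item[ii)] the functions $\tr\Ad h$ separate the points of $\M$, and no nonzero tangent vector annihilates all of them.
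\end{itemize}
\end{assumption}

By Burnside's theorem, i) holds when the holonomies of each single system are dense in $G$. For $SO(3)$, ii) says that the rotation angles produced by loops distinguish the parameters, also to first order.

\subsection{Known results}

\begin{fact}[Razmyslov; see {\cite[Sec.~1.4]{Rowen}}]
\label{f:central}
For each $d$ there is a real noncommutative polynomial $\chi(X_1,\dots,X_{d^2},Y_1,\dots,Y_s)$, multilinear and alternating in the $X_j$, whose values on real $d\times d$ matrices are scalar matrices, not all zero.
\end{fact}

\begin{fact}[Oka--Weil approximation with a rate]
\label{f:poly}
Let $x$ embed a neighborhood of $P$ analytically in $\R^D$. For each complex neighborhood $\U$ there are a complex neighborhood $\U'$ and a constant $C$ with the following property. If $f$ is real and holomorphic, $|f|_\U\le1$ and $k\ge1$, then $|f-p(x)|_{\U'}\le e^{-k}$ for a real polynomial $p$ of degree at most $Ck$ whose coefficients have absolute sum at most $e^{Ck}$.
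\end{fact}

To obtain this form, extend $f\circ x^{-1}$ by an analytic retraction. The real compact set $x(P)$ is polynomially convex, so the extension is defined on a fixed polynomial polyhedron $\{|p_j|<1\}$ containing it. By the Oka--Cartan extension theorem~\cite{Hormander} and the open mapping theorem, it is a power series in the $p_j$ with a uniform bound on a slightly smaller polydisc. Truncate this series.

For the next fact, put $\psi(t)=t/\log^2(t+8)$, which is increasing and subadditive, and $\omega_n=e^{\psi(|n|)}$.

\begin{fact}[Beurling algebras]
\label{f:beurling}
Let $(e^{\ii\vartheta_1},\dots,e^{\ii\vartheta_N})$ embed a neighborhood of $P$ analytically in a torus. The functions on $P$ of the form $f=\sum_{n\in\Z^N}c_ne^{\ii n\cdot\vartheta}$ with
\[
\|f\|:=\inf\sum_n\omega_n|c_n|<\infty,
\]
the infimum being over all such representations, form a Banach algebra $\A$. For every complex neighborhood $\U$ there is $C$ such that $\|f\|\le C|f|_\U$ for all holomorphic $f$.
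\end{fact}

Indeed, $\sum_j\psi(j)/j^2<\infty$, so the weighted algebra on the torus is regular~\cite{Domar}, and its quotient $\A$ has spectrum $P$. The holomorphic functional calculus~\cite{Hormander}, after an analytic retraction, puts $f$ in $\A$. The bound follows from the closed graph theorem.

\begin{fact}[Graves~\cite{Graves}]
\label{f:graves}
For a bounded linear surjection $L$ between Banach spaces there is $\eta>0$ with the following property. If $f(0)=0$ and $f-L$ is $\eta$-Lipschitz on a ball centered at $0$, then the image of that ball under $f$ contains a neighborhood of $0$.
\end{fact}

\section{Main theoretical results}
\label{sec:main}

Every family~\eqref{eq:model} falls into one of two widely separated cases.

\begin{theorem}
\label{th:main}
Consider System~\eqref{eq:model}.
\begin{itemize}
\item[i)] If Assumption~\ref{hp} holds, then for every compact $P\subset\M$ and every target there is $C$ such that, for all small $\eps$,
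\begin{equation}
\label{eq:upper}
T(\eps)\le C\,\log\frac1\eps\,\Big(\log\log\frac1\eps\Big)^{C}.
\end{equation}
\item[ii)] If Assumption~\ref{hp} fails, then there are a compact $P$, a target and $c_0>0$ such that $T(\eps)\ge c_0\,\eps^{-1/2}$ for all small $\eps$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} contains the proof. In case i), a maneuver of duration $T$ leaves a worst-case error of at most $\exp(-T/\log^{C'}T)$ for some $C'$ and all large $T$. The dimension of $\M$ affects $C$, but not the power of $\log(1/\eps)$.

Two lemmas prepare the proof. In both, Assumption~\ref{hp} holds and $P$ is fixed. The first provides the weak input announced in the Introduction.

\begin{lemma}
\label{lem:short}
For each complex neighborhood $\U$ there are a complex neighborhood $\U'\subset\U$ and a constant $C_1\ge1$ with the following property. Let $k\ge2$ be an integer, let $0<\delta\le1/k$, and let $g$ be a real holomorphic map into $\g\otimes\C$ with $|g|_\U\le e^k$. Then there is a family of loops, indexed by the real numbers $|c|\le\delta^{C_1k}$, such that:
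\begin{itemize}
\item[i)] each loop lies in $\{|q|\le\delta\varrho\}$ and has at most $k^{C_1}$ edges;
\item[ii)] its holonomy is $\exp v(c)$, where $v(c)$ is real, $v$ is $C^1$ in $c$, $v(0)=0$ and
\[
|\partial_cv-g|_{\U'}\le e^{-k}.
\]
\end{itemize}
\end{lemma}

This is proved in Appendix~\ref{app:short}. If $\delta$ is a high negative power of $k$, the loop takes almost no time. The price is that the input has size only $e^{-O(k\log k)}$. The second lemma provides long loops that multiply such an input by a rapidly oscillating function of the parameters.

\begin{lemma}
\label{lem:long}
There are angles $\vartheta_1,\dots,\vartheta_N$ as in Fact~\ref{f:beurling}, finitely many complex-valued analytic functions $f_\sigma$ near $P$, and holonomies $w_{n,\sigma}$, $n\in\Z^N$, of loops in $\{|q|\le\varrho\}$ with $O(1+|n|)$ edges, such that on $P$:
\begin{itemize}
\item[i)] $e^{\ii n\cdot\vartheta}I=\sum_\sigma f_\sigma\Ad w_{n,\sigma}$;
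\item[ii)] $\Ad w_{n,\sigma}$ is a sum of a bounded number of terms $e^{\ii n'\cdot\vartheta}K$, where $|n'|\le|n|$ and $K$ belongs to a fixed finite list of analytic matrix functions.
\end{itemize}
\end{lemma}

This is proved in Appendix~\ref{app:long}. The theorem follows by expanding the target in a Fourier series in $\vartheta$. Coefficients at frequency $n$ are of size $1/\omega_n$ at most. They are small enough for Lemma~\ref{lem:short} to supply a frequency offset of order $|n|/\log^4|n|$. Hence a power of $\log|n|$ long loops serves all frequencies of that order.

First-order Fourier synthesis of robust pulses is due to Pryor and Khaneja~\cite{PK}. Solving for an infinite pulse sequence by an inverse function theorem in $\ell^1$ appears, for one variable, in~\cite{DLNW}. The additions here are the short loops, obtained by Richardson extrapolation in the size of the motion, and the sharing of the long ones.

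\section{Application to free-floating robots}
\label{sec:robots}

Consider $m+1$ rigid links joined in a tree by $m\ge1$ actuated revolute joints of known geometry. One link is the base, and $R\in SO(3)$ is its attitude relative to the initial one. The vector $\pi\in\R^{10(m+1)}$ lists the mass and the first and second moments of each link. It lies in the open convex cone $\Theta$ of physically consistent parameters, where the $4\times4$ moment matrix of each link is positive definite~\cite{WKS}.

The robot is in free flight with zero angular momentum about its center of mass. Uniform gravity and joint friction do not alter this condition. Let $x(q)$ be the position of a material point relative to the center of mass, in the base frame. Integrating over the mass, put
\[
M=\int(|x|^2I-xx^\top),\qquad b_j=\int x\times\partial_jx .
\]
Then~\eqref{eq:model} holds with $\g$ identified with $\R^3$ and
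\begin{equation}
\label{eq:connection}
A_j=-M^{-1}b_j .
\end{equation}

\begin{theorem}
\label{th:robot}
Consider such a robot and constant targets $R_*\in SO(3)$.
\begin{itemize}
\item[i)] Suppose that the joint axes are not all parallel. There is a relatively closed set $Z\subset\Theta$ of measure zero such that~\eqref{eq:upper} holds for every compact $P\subset\Theta\setminus Z$ and every $R_*$.
\item[ii)] If a compact $P\subset\Theta$ has nonempty interior and $R_*\ne I$, then $T(\eps)\ge c_0\log(1/\eps)$ for some $c_0>0$ and all small $\eps$.
\item[iii)] Suppose that all axes are parallel. For every null set $Z$ there are $P\subset\Theta\setminus Z$, with at most two points, and $R_*$ such that $T(\eps)=\infty$ for all small $\eps$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:robot} contains the proof. When i) and ii) both apply, the steering time is $(\log(1/\eps))^{1+o(1)}$, for a three-link chain and for a humanoid alike. The mechanical ingredient is the following lemma.

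\begin{lemma}
\label{lem:rigid}
Suppose that the axes are not all parallel. There is a proper algebraic set $Z_0$ such that, for $\pi,\pi'\in\Theta\setminus Z_0$:
\begin{itemize}
\item[i)] the holonomies at $\pi$ are dense in $SO(3)$;
\item[ii)] if $\tr h(\pi)=\tr h(\pi')$ for all holonomies $h$, then $A_j(\cdot,\pi)=A_j(\cdot,\pi')$ for all $j$.
\end{itemize}
\end{lemma}

The matrix $M$ is the noncollocated block of the inertia matrix once translation is removed. In~\cite{RPN}, the determinant of the estimated noncollocated block must be kept away from zero. The proof of Lemma~\ref{lem:rigid}, in Appendix~\ref{app:rigid}, uses the zeros of $\det M$ at complex joint angles to tell robots apart.

Theorem~\ref{th:robot} assumes that the joints follow $r$ exactly. Along $r$, the angular velocity of the base and the inertial joint torques are bounded independently of $\eps$. The effect of servo errors is also easy to bound. If $R_q$ and $R_r$ are the attitudes produced by $q$ and $r$, differentiating $R_qR_r^{-1}$ gives
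\[
|R_q(T)-R_r(T)|\le C\int_0^T\big(|q-r|+|\dot q-\dot r|\big)\,dt ,
\]
with $C$ depending only on $P$. So any collocated controller that keeps the $L^2$ norms of these two errors below $\eps/\sqrt T$ yields an attitude error $O(\eps)$.

\section{Conclusion}

For analytic driftless systems on compact simple groups, Assumption~\ref{hp} characterizes the families that one collocated reference can steer to every target in nearly logarithmic time. For free-floating robots with nonparallel axes, zero angular momentum and generic parameters, this determines the time needed for a reorientation up to a power of $\log\log(1/\eps)$.

The result concerns terminal accuracy and is asymptotic in $\eps$. Its constants have not been estimated and may be very large. Systems with drift, such as the gravity-loaded leg of~\cite{RPN}, are not covered. Whether the $\log\log$ factor can be removed is left open.

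\appendices

\section{Proof of Lemma~\ref{lem:short}}
\label{app:short}

Choose a complex neighborhood $\U_0$ and $0<\varrho_0\le\varrho/2$ such that the $A_j$ and $F_{jl}$ are holomorphic and bounded for $\pi\in\U_0$ and complex $|q|<11\varrho_0$. Let $\B$ be the real ball of radius $\varrho_0$. An \emph{atom} is a function
\[
\Phi_\gamma=\Ad(h_\gamma)F_{jl}(q_\gamma,\cdot),
\]
where $\gamma$ is a polygon in $\B$ ending at $q_\gamma$. If $\gamma$ has $O(k)$ edges, then $\Phi_{s\gamma}$ is holomorphic in $s$, and Gronwall's inequality gives
\begin{equation}
\label{eq:atom}
|\Phi_{s\gamma}|_{\U_0}\le e^{O(k)},\qquad s\in\C,\ |s|\le10 .
\end{equation}
The \emph{weight} of a linear combination is the absolute sum of its coefficients. Implied constants do not depend on $k$, $\delta$ or $g$.

\emph{Step 1: coordinates.}
The map $s\mapsto h_{s\gamma}$ is analytic for real $s$. A linear relation that holds for all loops in $\B$ therefore holds for all loops. So Assumption~\ref{hp} remains true when only loops in $\B$ are used. Let $\mathcal R$ be the real span of the corresponding functions $\Ad h$. It is an algebra, and its values at each $\pi$ fill $\End(\g)$.

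Apply Fact~\ref{f:central} with $d=\dim\g$ and arguments in $\mathcal R$. The value $\chi$ is a scalar function in $\mathcal R$, and it can be made nonzero at any given $\pi$. Left multiplication by $U$ on $\End(\g)$ has trace $d\tr U$. Since $\chi$ is alternating in $d^2$ arguments,
\[
\sum_{j=1}^{d^2}\chi(\dots,UX_j,\dots)=d\,(\tr U)\,\chi .
\]
Thus $\chi\tr U\in\mathcal R$ for all $U\in\mathcal R$. By Assumption~\ref{hp}~ii), the scalar functions in $\mathcal R$ separate points and tangent vectors. By compactness, finitely many of them, $x=(x_1,\dots,x_D)$, embed a neighborhood of $P$.

\emph{Step 2: approximation by atoms.}
For each $\pi$ some atom is nonzero, since otherwise all loops in $\B$ would have trivial holonomy. The span of the atoms is invariant under $\mathcal R$. Hence finitely many atoms $\Phi_\nu$ span $\g$ at every point of $P$. By least squares, $g=\sum g_\nu\Phi_\nu$, with $g_\nu$ real, holomorphic and $O(e^k)$ on a fixed complex neighborhood.

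Approximate each $g_\nu$ by a polynomial in $x$, using Fact~\ref{f:poly} with a large multiple of $k$. Expand each $x_j$ as a combination of matrices $\Ad h$. On a fixed $\U'\subset\U\cap\U_0$, this approximates $g$ within $e^{-k}/4$ by a combination of weight $e^{O(k)}$ of atoms with $O(k)$ edges.

\emph{Step 3: few atoms.}
Shrink $\U'$ once more. By~\eqref{eq:atom} and Fact~\ref{f:poly}, for any fixed $K_0$ each of these atoms is within $e^{-K_0k}$ on $\U'$ of a $\g$-valued polynomial in $x$ of degree $O(k)$. These polynomials lie in a space of dimension $O(k^D)$. By Carath\'eodory's theorem, their combination can be rewritten with $O(k^D)$ of its terms and no larger weight. Use the new coefficients for the atoms. For $K_0$ large, the added error is at most $e^{-k}/4$.

\emph{Step 4: short atoms.}
For each remaining atom, interpolate $s\mapsto\Phi_{s\gamma}$ at the nodes $s_j=j\delta/K$, $0\le j\le K$, and evaluate the interpolating polynomial at $s=1$. By~\eqref{eq:atom} and Hermite's remainder formula on $|s|=10$, the error is at most $e^{O(k)}9^{-K}$. The Lagrange coefficients have absolute sum at most
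\[
\sum_{j=0}^K\frac{(K/\delta)^K}{j!\,(K-j)!}\le(2e/\delta)^K .
\]
Take $K$ to be a large multiple of $k$, and recall that $\delta\le1/2$. We obtain
\begin{equation}
\label{eq:comb}
\Big|g-\sum_\nu a_\nu\Phi_\nu\Big|_{\U'}\le\tfrac34e^{-k},\quad
a:=1+\sum_\nu|a_\nu|\le\delta^{-O(k)} .
\end{equation}
There are $O(k^{D+1})$ atoms, and their polygons lie in $\delta\B$ and have $O(k)$ edges. As $k\delta\le1$, these polygons have bounded length. So $h_\gamma^{\pm1}$ and $\Phi_\nu$ are uniformly bounded on $\U_0$.

\emph{Step 5: loops.}
Going around a small coordinate rectangle with signed sides $s_1,s_2$ multiplies $R$ by $I+s_1s_2\,\Xi(s_1,s_2)$, where $\Xi$ is analytic and $\Xi(0,0)=F_{jl}$. Follow the polygon of $\Phi_\nu$, go around the square with $s_1=|t|^{1/2}$ and $s_2=\operatorname{sgn}(t)|t|^{1/2}$, and return. The holonomy $\Lambda_\nu(t)$ of this loop is $C^1$ in $t$, with
\begin{equation}
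\label{eq:lasso}
\Lambda_\nu(0)=I,\qquad|\partial_t\Lambda_\nu-\Phi_\nu|_{\U_0}=O(|t|^{1/2}).
\end{equation}
For $a|c|$ small, put $v(c)=\log\prod_\nu\Lambda_\nu(a_\nu c)$. All partial products are $I+O(a|c|)$, so
\[
\Big|\partial_cv-\sum_\nu a_\nu\Phi_\nu\Big|_{\U_0}=O(a^{3/2}|c|^{1/2}).
\]
If $|c|\le\delta^{C_1k}$ with $C_1$ large, this is at most $e^{-k}/4$, and the squares have side at most $\delta\varrho/4$. The concatenated loop has $O(k^{D+2})$ edges. Together with~\eqref{eq:comb}, this proves both claims.

\section{Proof of Lemma~\ref{lem:long}}
\label{app:long}

Rescale the embedding $x$ affinely so that $x(P)\subset(1,2)^D$. Choose $H$ in a Cartan subalgebra of $\g$ on which the roots take distinct nonzero values of modulus at most $1$.

Apply Lemma~\ref{lem:short} to $g=x_jH$ with $c=1/s$, where $s$ is a large integer, and repeat the loop $s$ times. This gives a holonomy $U_j=\exp X_j$ with $|X_j-x_jH|_{\U'}\le e^{-k}$. Fix $k$ large. Near $P$, the nonzero eigenvalues of $\ad X_j$ are then simple, and they and their spectral projectors are analytic.

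List these eigenvalues, for all $j$, as $\ii\vartheta_1,\dots,\ii\vartheta_N$. Let $\Pi_l$ be the projector of $\ii\vartheta_l$, and let $V_l$ be the $U_j$ from which it comes. Each $\vartheta_l$ is $C^1$-close to a nonzero multiple of the corresponding $x_j$, and $|\vartheta_l|<3$. Hence the $e^{\ii\vartheta_l}$ embed a neighborhood of $P$. Also,
\[
e^{\ii n_l\vartheta_l}=\tr\big(\Pi_l\Ad V_l^{n_l}\big).
\]

Choose finitely many holonomies $B_a$ of loops in $\B$ such that the $\Ad B_a$ span $\End(\g)$ at each point of $P$. The maps $X\mapsto(\Ad B_a)X(\Ad B_b)$ then span all linear maps of $\End(\g)$. By least squares there are complex-valued analytic functions $f^l_{ab}$ with
\[
\tr(\Pi_lX)\,I=\sum_{a,b}f^l_{ab}\,(\Ad B_a)X(\Ad B_b)\quad\text{for all }X .
\]
Put $X=\Ad V_l^{n_l}$ and multiply over $l$. This is i), with $\sigma=(a_l,b_l)_{l\le N}$ and
\[
f_\sigma=\prod_lf^l_{a_lb_l},\qquad
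w_{n,\sigma}=\prod_lB_{a_l}V_l^{n_l}B_{b_l}.
\]
Inserting the spectral decomposition of each $\Ad V_l^{n_l}$ gives ii).

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\emph{Proof of i).}
Let $\A$ be the algebra of Fact~\ref{f:beurling} for the angles of Lemma~\ref{lem:long}. Let $\mathcal Y$ be the real Banach space of maps $P\to\g$ with entries in $\A$.

\emph{Step 1: reduction to small targets.}
Subdividing a homotopy writes $R_*$ on $P$ as a finite product of exponentials of continuous maps into $\g$. Approximate these maps uniformly by polynomials in $x$. The remaining factor is analytic and close to $I$, so it has an analytic logarithm. Thus $R_*$ is a finite product of exponentials of elements of $\mathcal Y$.

Now $\exp y=(\exp(y/s))^s$, and errors add in products of orthogonal matrices. It therefore suffices to treat $R_*=\exp y$ for $y$ in some neighborhood of $0$ in $\mathcal Y$.

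\emph{Step 2: the linear problem.}
The \emph{shell} of $n\in\Z^N$ is the least $\ell\ge1$ with $|n|<2^\ell$. Put $\kappa_\ell=\lceil2^\ell/\ell^4\rceil$. Define $\bar n$ by rounding each coordinate of $n$ toward zero to a multiple of $\kappa_\ell$. Then
\begin{equation}
\label{eq:round}
|\bar n|+|n-\bar n|=|n|,\qquad|n-\bar n|\le N\kappa_\ell,
\end{equation}
and $\bar n$ takes $O(\ell^{4N})$ values in shell $\ell$.

Consider the indices $\lambda=(n,\sigma,\zeta,E)$, where $\zeta\in\{1,\ii\}$ and $E$ runs through a basis of $\g$. Set $\omega_\lambda=\omega_n$, $w_\lambda=w_{\bar n,\sigma}$ and
\[
g_\lambda=\re\big(\zeta f_\sigma e^{\ii(n-\bar n)\cdot\vartheta}\big)E .
\]
The $g_\lambda$ are uniformly bounded on $P$. They extend holomorphically to one complex neighborhood $\U$, with $|g_\lambda|_\U\le e^{O(\kappa_\ell)}$. By Lemma~\ref{lem:long}~ii), \eqref{eq:round} and Fact~\ref{f:beurling},
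\begin{equation}
\label{eq:norms}
\|\Ad w_\lambda\|+\|\Ad(w_\lambda)g_\lambda\|=O(\omega_\lambda).
\end{equation}
Let $\mathcal X$ be the space of real sequences $c=(c_\lambda)$ with finite norm $\sum\omega_\lambda|c_\lambda|$. The map
\[
L:\mathcal X\to\mathcal Y,\qquad Lc=\sum_\lambda c_\lambda\Ad(w_\lambda)g_\lambda,
\]
is bounded by~\eqref{eq:norms}. It is onto, because Lemma~\ref{lem:long}~i) gives
\[
\sum_\sigma\Ad(w_\lambda)g_\lambda=\re\big(\zeta e^{\ii n\cdot\vartheta}\big)E .
\]

\emph{Step 3: the nonlinear problem.}
Let $\U'$ and $C_1$ be given by Lemma~\ref{lem:short} for this $\U$. Apply that lemma to each $g_\lambda$ in shell $\ell$, with
\[
k_\ell=k_0\kappa_\ell,\qquad\delta_\ell=(2^\ell k_\ell)^{-2(C_1+N)},
\]
and call the result $v_\lambda$. Here $k_0$ is a large integer, so that $|g_\lambda|_\U\le e^{k_\ell}$.

As $\ell\to\infty$, we have $k_\ell\log(1/\delta_\ell)=O(2^\ell/\ell^3)$, whereas $\log\omega_\lambda$ is of order $2^\ell/\ell^2$. So, once $k_0$ is fixed, every small $\rho>0$ satisfies
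\[
\rho/\omega_\lambda\le\delta_\ell^{C_1k_\ell}\quad\text{for all }\lambda .
\]
On the ball of radius $\rho$ in $\mathcal X$ we can therefore define
\[
z_\lambda=\Ad(w_\lambda)v_\lambda(c_\lambda),\qquad
\Psi(c)=\prod_\lambda\exp z_\lambda .
\]
The product is ordered by shells. Within a shell, indices with the same $(\bar n,\sigma)$ are consecutive.

By Lemma~\ref{lem:short}~ii), Fact~\ref{f:beurling} and~\eqref{eq:norms}, the map
\[
c_\lambda\mapsto z_\lambda-c_\lambda\Ad(w_\lambda)g_\lambda\in\mathcal Y
\]
has Lipschitz constant $O(e^{-k_0}\omega_\lambda)$, with an implied constant independent of $k_0$. In particular, $c\mapsto(z_\lambda)$ is Lipschitz from the ball into $\ell^1(\mathcal Y)$.

In the Banach algebra of matrices over $\A$, the map $(z_\lambda)\mapsto\log\prod\exp z_\lambda$ is a power series with linear term $\sum z_\lambda$, dominated by $-\log(2-\exp\sum\|z_\lambda\|)$. Consequently $\log\Psi$ maps the ball into $\mathcal Y$, and $\log\Psi-L$ has Lipschitz constant $O(e^{-k_0}+\rho)$.

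The map $L$ depends on neither $k_0$ nor $\rho$. Take $k_0$ large, then $\rho$ small. By Fact~\ref{f:graves}, for every small $y\in\mathcal Y$ there is $c$ in the ball with
\[
\Psi(c)=\exp y\quad\text{on }P .
\]

\emph{Step 4: accuracy.}
Keep only the shells $\ell\le S$. On $P$ all factors are orthogonal and $|z_\lambda|=O(|c_\lambda|)$. The error is therefore at most a constant times
\begin{equation}
\label{eq:tail}
\sum_{|n|\ge2^S}|c_\lambda|\le\rho\,e^{-\psi(2^S)} .
\end{equation}

\emph{Step 5: duration.}
We have $\exp z_\lambda=w_\lambda\exp(v_\lambda)w_\lambda^{-1}$. A block with fixed $(\bar n,\sigma)$ is thus produced by running the long loop once, then all the short loops of the block, then the long loop backwards.

An edge of length $a\le2\varrho$ can be traversed smoothly, from rest to rest and with $|\dot r|,|\ddot r|\le1$, in time $O(\sqrt a)$. In shell $\ell$, the long loops take time $O(2^\ell\ell^{4N})$. The short loops take time
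\[
O\big(2^{\ell N}k_\ell^{C_1}\delta_\ell^{1/2}\big)=O(1).
\]
The total is $O(2^SS^{4N})$. By~\eqref{eq:tail}, accuracy $\eps$ is reached with $2^S$ of order $\log(1/\eps)(\log\log(1/\eps))^2$. This proves~\eqref{eq:upper}.

\emph{Proof of ii).}
For a smooth closed reference $r$, the function $h_r$ is a limit of holonomies of inscribed loops, locally uniformly in $\pi$ and with first derivatives.

If Assumption~\ref{hp}~i) fails at $\pi$, the holonomies at $\pi$ are not dense in $G$. Some constant target then cannot be approached on $P=\{\pi\}$. If all traces agree at $\pi\ne\pi'$, take $P=\{\pi,\pi'\}$ and a locally constant target for which $\tr\Ad R_*$ differs at the two points. In both cases $T(\eps)=\infty$ for small $\eps$.

Finally, suppose that a nonzero tangent vector annihilates all traces. Choose a chart in which it is $\partial_s$ at the origin, and let $P$ be a small closed ball in the chart. Take $R_*=\exp((s+s_0)H)$, with $H\ne0$ and $s_0$ such that $\tr\Ad R_*$ has nonzero derivative at $s=0$.

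For a reference of duration $T$, the restriction $f(s)$ of $\tr\Ad h_r$ to the $s$-axis has $f'(0)=0$. Since the flow of~\eqref{eq:model} is orthogonal, variation of constants gives $|f''|=O((1+T)^2)$. Accuracy $\eps$ therefore implies
\[
s\le C\eps+C(1+T)^2s^2
\]
for all small $s>0$. The choice $s=2C\eps$ gives $(1+T)^2\ge1/(4C^2\eps)$.

\section{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}

Some link carries two nonparallel axes. Changing the base multiplies $R$ by rotations that do not depend on $\pi$, so we may take this link as the base. Number the two joints $1$ and $2$, with unit axis vectors $u_1,u_2$.

The entries of $M$ and $b_j$ are Laurent polynomials in $z_j=e^{\ii q_j}$. Their coefficients are polynomial in $\pi$ and $1/\mu$, where $\mu$ is the total mass. We allow $z\in(\C^*)^m$ and, in Step~1, complex $\pi$ with $\mu\ne0$. Write $\Delta=\det M$, $F=F_{12}$ and $\nabla_1F=\partial_1F+A_1\times F$.

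Let $\mathcal D$ be the smooth irreducible variety of complex symmetric $3\times3$ matrices of rank two. Let $\mathcal E\subset\mathcal D$ be the set where the kernel vector $w$ satisfies $w\cdot w=0$. At $S\in\mathcal E$ we have $w=Sv$ for some $v$, independent of $w$. A variation $\dot S$ is tangent to $\mathcal D$ when $w^\top\dot Sw=0$, and it then changes $w\cdot w$ by $-2v^\top\dot Sw$. So $\mathcal E$ is a smooth hypersurface of $\mathcal D$, along which $w\cdot w$ has a simple zero.

\emph{Step 1: generic conditions.}
We claim that the following hold for $\pi$ outside a proper algebraic set $Z_0$.
\begin{itemize}
\item[(a)] $F\times\nabla_1F\not\equiv0$.
\item[(b)] Each irreducible component of $\{\Delta=0\}$ contains a point at which $z\mapsto M(z)$ meets $\mathcal E$ transversally.
\item[(c)] For $j=1,2$, the coefficient of $z_j^3$ in $\Delta$ is not identically zero.
\end{itemize}
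For (a) and (c), one complex example suffices. That for (c) is given in Step~4.

Give the base unit mass and central inertia tensor $J_0$. Give its neighbors across joints $1,2$ zero mass, zero first moment and inertia tensors $J_1,J_2$. Set all other parameters to zero. With $E_j=\exp(q_j\hat u_j)$, we get
\[
M=J_0+\sum_{j=1,2}E_jJ_jE_j^\top,\qquad b_j=E_jJ_ju_j\quad(j=1,2).
\]
For $J_j=u_ju_j^\top$ and $J_0=I-J_1-J_2$ we have $A_j=-u_j$, $F=u_1\times u_2$ and $\nabla_1F=-u_1\times F$. This gives (a).

For (b) we first find one transversal point. Take a real unit vector $\nu\perp u_1,u_2$, and put $t_j=u_j\times\nu$, $J_j=\nu\nu^\top$ and $w=\nu+\ii t_1$. Then $w\cdot w=0$. At $q=0$ the vectors
\[
y_j:=(\partial_jM)w=t_j+\ii(t_j\cdot t_1)\nu,\qquad j=1,2,
\]
are independent, and $w\cdot y_1=2\ii$. Choose $v$ with $v\cdot y_1=0$ and $v\cdot y_2=1$.

There is $S\in\mathcal D$ with $Sw=0$ and $Sv=w$. Indeed, in a basis $(w,v,v')$ these equations prescribe all entries of the bilinear form except $v'^\top Sv'$. As $(w\cdot v,w\cdot v')\ne(0,0)$, that entry can be chosen to make the rank two. Choose $J_0$ so that $M=S$ at $q=0$. The matrix with columns $(w\cdot y_j,v\cdot y_j)^\top$ is nonsingular, which is transversality.

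In general, $M$ is the inertia tensor of the base plus a function of $z$ and the other parameters. Hence $X=\{(z,\pi):M\in\mathcal D\}$ is smooth and irreducible. The transversal points form a nonempty subvariety $X'$, whose projection to the parameter space is a submersion.

Over a Zariski open set $O$ of parameters, the projection of $X$ factors as $X\to O'\to O$. Here $O'$ is irreducible, the second map is finite, and the first has irreducible fibers. (Take for $\C(O')$ the algebraic closure of $\C(O)$ in $\C(X)$, and use the first Bertini theorem~\cite{Shafarevich}.) The map $X'\to O'$ is dominant. So, for generic $\pi$, every component of the fiber of $X$ meets $X'$. The locus where $M$ has rank at most one has codimension three, and generically it contains no component of $\{\Delta=0\}$. This proves (b).

\emph{Step 2: a rational conjugacy.}
Let $\pi,\pi'\in\Theta\setminus Z_0$. As in~\eqref{eq:lasso}, the Lie algebra of the closure of the holonomy group at $\pi$ contains $h_\gamma F(q_\gamma)$ for every polygon $\gamma$. Extending $\gamma$ along $q_1$ and differentiating shows that it contains $h_\gamma\nabla_1F(q_\gamma)$. By (a) it has dimension at least two, so it is $\mathfrak{so}(3)$. This proves i).

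Now let the traces agree, and use primes for quantities at $\pi'$. Two absolutely irreducible orthogonal representations with the same character are orthogonally conjugate. So $h'=Q_0hQ_0^{-1}$ for all holonomies, with a fixed $Q_0\in SO(3)$. Then $Q(q)=(h_\gamma')^{-1}Q_0h_\gamma$ depends only on the endpoint $q$ of the polygon $\gamma$. It is analytic and satisfies
\begin{equation}
\label{eq:gauge}
\partial_jQ=Q\hat A_j-\hat A_j'Q .
\end{equation}
It suffices to prove that $Q\equiv I$.

By~\eqref{eq:gauge}, $Q$ maps $F$, $\nabla_1F$ and their cross product to the primed vectors. By (a), $Q$ is a rational function of $z$. Equation~\eqref{eq:gauge} and $Q^\top Q=I$ hold as rational identities.

\emph{Step 3: $Q$ has no poles in $(\C^*)^m$.}
Suppose that $Q=f^{-s}Q_*$ has a pole of order $s\ge1$ along an irreducible hypersurface $\Gamma=\{f=0\}$. On $\Gamma$ we have $Q_*^\top Q_*=0$, so $Q_*$ has rank one. Write $Q_*=y'y^\top$ over the function field of $\Gamma$.

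By (b), $\Delta$ and $\Delta'$ have no repeated factors. Thus $a_j=fA_j$ and $a_j'=fA_j'$ restrict to $\Gamma$. The leading term of~\eqref{eq:gauge} is
\[
s(\partial_jf)\,y'y^\top=y'(a_j\times y)^\top+(a_j'\times y')\,y^\top .
\]
It follows that $a_j\times y=\lambda_jy$ and $a_j'\times y'=\lambda_j'y'$, with rational functions $\lambda_j,\lambda_j'$ on $\Gamma$ whose sum is $s\,\partial_jf$. Some $\partial_jf$ is nonzero on $\Gamma$. By symmetry between $\pi$ and $\pi'$, assume that $\lambda_j\ne0$.

Then $a_j\cdot a_j=-\lambda_j^2\ne0$. Also $Ma_j=-fb_j=0$ on $\Gamma$, so $\Gamma$ is a component of $\{\Delta=0\}$. Near the point given by (b), $\Gamma$ is smooth and $a_j$ is a meromorphic multiple of a nonvanishing holomorphic kernel vector $w$. Since $w\cdot w$ has a simple zero on $\Gamma$, the function $a_j\cdot a_j$ has odd order along that zero set. This contradicts $a_j\cdot a_j=-\lambda_j^2$. Hence $Q$ is a Laurent polynomial.

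\emph{Step 4: the limit of $A_j$ at infinity.}
Fix $j\in\{1,2\}$ and real values of the other angles, and drop the index $j$. Choose $\xi\in\C^3$ with $u\times\xi=\ii\xi$ and $\xi\cdot\bar\xi=1$. Put the origin on the joint axis. Let $c_0$ and $Ec_1$ be the first moments of the two sides of the joint, where $E=\exp(q\hat u)$. Then $M=(\tr\Sigma)I-\Sigma$, with
\[
\Sigma=\Sigma_0+E\Sigma_1E^\top-\mu^{-1}\big(c_0(Ec_1)^\top+Ec_1c_0^\top\big)
\]
and constant symmetric $\Sigma_0,\Sigma_1$. With positions $x$ now measured from the origin, and integrals over sides $0$ and $1$,
\begin{align*}
2b-Mu={}&\int_1x\times(u\times x)-\int_0x\times(u\times x)\\
&-\mu^{-1}(Ec_1+c_0)\times\big(u\times(Ec_1-c_0)\big).
\end{align*}
Expanding the last triple product shows that this equals $Ev_1-v_0$ for constant vectors $v_0,v_1$.

Let $K=\exp(q\hat u/2)$. As $z\to\infty$, $K=z^{1/2}\xi\bar\xi^\top+O(1)$. Therefore
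\[
z^{-1}K^\top\Sigma K\to\alpha_0\bar\xi\bar\xi^\top+\alpha_1\xi\xi^\top-\beta(\bar\xi\xi^\top+\xi\bar\xi^\top),
\]
where $\alpha_0=\xi^\top\Sigma_0\xi$, $\alpha_1=\bar\xi^\top\Sigma_1\bar\xi$ and $\beta=(\xi\cdot c_0)(\bar\xi\cdot c_1)/\mu$. So $z^{-1}K^\top MK$ has a limit, with determinant
\[
-2\beta(\beta^2-\alpha_0\alpha_1).
\]
This is the coefficient of $z^3$ in $\Delta$. It is nonzero when $\alpha_0=0$ and $c_0,c_1$ are real and off the axis, which proves (c).

Take the other angles in the dense set where this coefficient is nonzero for both $\pi$ and $\pi'$. From~\eqref{eq:connection},
\[
A=-\tfrac12u-\tfrac12K(K^\top MK)^{-1}(Kv_1-K^\top v_0).
\]
Thus $A$ has a limit $A_\infty\in-\frac12u+\C\xi$. The matrix $\hat A_\infty$ has the simple eigenvalues $0,\pm\ii/2$, and $\hat A_\infty\xi=-\frac\ii2\xi$. The same holds for $A'_\infty$.

\emph{Step 5: $Q\equiv I$.}
Let $z^sQ_*$ be the top term of $Q$ in this variable. Since $Q$ is real on $|z|=1$, opposite powers have conjugate coefficients, and $s\ge0$. By~\eqref{eq:gauge},
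\[
-\ii s\,Q_*=\hat A_\infty'Q_*+Q_*\hat A_\infty^\top .
\]
The operator on the right has eigenvalues $0,\pm\ii/2,\pm\ii$, so $s\in\{0,1\}$.

If $s=0$, then $Q$ intertwines $\hat A_\infty$ and $\hat A_\infty'$. It preserves the line $\C\xi$, and so $Qu=u$.

If $s=1$, then $Q_*$ is a nonzero multiple of $\xi\xi^\top$. Let $Q_\circ$ be the constant term of $Q$, which is real. The coefficient of $z$ in $Q^\top Q=I$ gives $Q_\circ^\top\xi=0$, hence also $Q_\circ^\top\bar\xi=0$. So $Qu=Q_\circ u$ is parallel to $u$.

By continuity, $Qu_1=\pm u_1$ and $Qu_2=\pm u_2$ for all real $q$. Only finitely many rotations have this property, so $Q$ is constant. Then $s=0$ for both joints, $Q$ fixes $u_1$ and $u_2$, and $Q=I$.

\section{Proof of Theorem~\ref{th:robot}}
\label{app:robot}

\emph{Proof of i).}
We first remove the parameters that do not affect~\eqref{eq:connection}. The numerator of $A_j(\cdot,\pi)-A_j(\cdot,\pi')$ is a trigonometric polynomial of bounded degree. So the vector $\phi(\pi)$ of values of the $A_j$ on a fixed finite grid determines them everywhere.

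The map $\phi$ is rational. Let $V$ be the Zariski closure of its image, and $p=\dim V$. Remove from $\Theta$ the set $Z_0$, the set where $\phi$ has rank less than $p$, and the preimage of the singular set of $V$. These are proper algebraic sets. On the rest, $\phi$ is a submersion onto an analytic manifold $\M_1$, and the $A_j$ descend analytically to $\M_1$.

By Lemma~\ref{lem:rigid}, Assumption~\ref{hp}~i) holds on $\M_1$ and the traces separate its points. On each component of $\M_1$, some $p$ traces have independent differentials somewhere. Otherwise, near a point of maximal rank, all traces would be constant along a curve. By analyticity, the points where their differentials fail to span form a closed null set.

Remove this set to obtain $\M$. Its preimage under the submersion is null, so all the removed parameters form a relatively closed null set $Z$. Apply Theorem~\ref{th:main}~i) to $\phi(P)\subset\M$.

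\emph{Proof of ii).}
Take an interior point of $P$, and let $\pi_s$ be obtained by multiplying the parameters of all links except the base by $s$. For $0\le s\le1$, the total mass is positive and $M$ is positive definite. So the $A_j$ are holomorphic and bounded for $s$ in a complex neighborhood of $[0,1]$, uniformly in real $q$. For a reference of duration $T$, we have $|h_r(\pi_s)|\le e^{CT}$ there.

At $s=0$ the $b_j$ vanish, so $h_r(\pi_0)=I$. Accuracy $\eps$ on $P$ gives $|h_r(\pi_s)-R_*|\le\eps$ on a fixed interval ending at $s=1$. By the two-constants theorem, for a fixed $\theta\in(0,1)$,
\[
|I-R_*|\le\eps^{\theta}\,(2e^{CT})^{1-\theta}.
\]
Taking logarithms gives the claim.

\emph{Proof of iii).}
Let all axes be parallel to the unit vector $u$. The reflection $\sigma=I-2uu^\top$ commutes with the motion of every link relative to the base. Reflecting all mass distributions is a linear involution $\pi\mapsto\pi'$ of $\Theta$. It preserves null sets, so there is $\pi$ with $\pi,\pi'\notin Z$.

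We have $M'=\sigma M\sigma$ and $b_j'=-\sigma b_j$. Hence $A_j'=QA_j$, where $Q=-\sigma$ is the half-turn about $u$, and $h_r(\pi')=Qh_r(\pi)Q^{-1}$ for every $r$. Accuracy $\eps$ on $P=\{\pi,\pi'\}$ forces $|QR_*Q^{-1}-R_*|\le2\eps$. This is impossible for small $\eps$ if $R_*$ does not commute with $Q$.

\end{document}
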